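# Minimax estimation in a semiparametric model for longitudinal data with unspecified dependence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the smallest worst-case asymptotic variance for a linear contrast of the slopes in a partially linear longitudinal model. Each subject has at most $J$ visits, the errors have a common marginal law, and their dependence may vary arbitrarily with the subject and its covariates. The marginal law is either known, with finite Fisher information, or ranges over a class of Huber's type, as in mean, median and quantile regression. The bound applies to all estimators and is given by a least concave majorant. It involves one visit per subject if the score is symmetrically distributed, and at most two otherwise. Under standard smoothness and moment conditions, the spline M-estimator of He, Zhu & Fung (2002), used with the loss that is optimal for independent data, exceeds the bound by a factor of at most $(1+\sqrt J)^2/4$. This factor is attained.

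## 1. INTRODUCTION

Repeated measurements on a subject are usually dependent, and often little is known about how. Suppose that $m$ independent subjects are observed, the $i$th on $n_i\le J$ occasions, and that

$$y_{ij}=x_{ij}^T\beta+f(t_{ij})+e_{ij},\tag{1.1}$$

where $x_{ij}\in\mathbb R^p$, $t_{ij}\in[0,1]$ and $f$ is smooth. We wish to estimate $\theta=c^T\beta$ for a given $c\ne0$.

He, Zhu & Fung (2002) minimise

$$\sum_{i,j}\rho\{y_{ij}-x_{ij}^T\beta-f(t_{ij})\}\tag{1.2}$$

over $\beta$ and a spline space, with $\rho$ convex. They ignore the dependence because it may differ between subjects and is then not estimable. For identically distributed errors they recommend the minimax loss of Huber (1964). That loss is minimax for independent observations. We ask what is minimax when the dependence is also unspecified.

Efficiency theory for (1.1) has concentrated on a fixed covariance structure (Wang, Carroll & Lin, 2005; Cheng, Zhou & Huang, 2014) or on the best member of a working class (Young & Shah, 2024). Portnoy (1977) extended Huber's location theory to weak serial dependence. The closest results come from economics. Cocci & Plagborg-Møller (2021) combine finitely many asymptotically normal moments with unknown correlations, and show that the best worst-case combination selects a subset of them. De Oliveira, Ishii & Lin (2021) solve two-state decision problems with unknown dependence between sources by means of the Blackwell supremum of the sources. Our majorant is a local analogue of that supremum, namely the supremum of the marginal scores in the convex order (Kertz & Rösler, 2000). Our way of dividing it among the visits parallels their decomposition of a decision problem.

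The contribution here is an exact bound over all estimators, with non-Gaussian errors and an infinite-dimensional nuisance parameter, together with the exact extent to which (1.2) can be improved. Section 2 describes an estimator, §3 gives the results and §4 evaluates them for several designs. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Let $\mathcal F$ be the class of possible marginal error laws. Let $F_0\in\mathcal F$ have an absolutely continuous density $q$, score $S=-q'/q$ and information $I_0=E_0S^2<\infty$, where $E_0$ is expectation under $F_0$. Write $\psi$ for the right derivative of $\rho$, and $B_F$ for the derivative of $E_F\psi(e+s)$ at $s=0$. We treat two cases.

*Case A.* The marginal law is known, so $\mathcal F=\{F_0\}$.

*Case B.* Up to a constant $\rho=-\log q$, and $\rho$ is either even or a multiple of a quantile check function. Every $F\in\mathcal F$ satisfies $E_F\psi^2/B_F^2\le1/I_0$.

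In Case B, $F_0$ is least favourable for independent data. This covers least squares with a bound on the variance, and quantile regression with a lower bound on the density at zero. It also covers Huber's loss with symmetric contamination of a normal law.

For $\varphi$ with mean zero and finite variance under $F_0$, let $\varphi^\downarrow$ be the nonincreasing function on $(0,1)$ that has the same distribution as $\varphi(e)$. By the Hardy–Littlewood rearrangement inequality,

$$\max\operatorname{var}\Big\{\sum_j\varphi_j(e_j)\Big\}=\Big\|\sum_j\varphi_j^\downarrow\Big\|_2^2,\tag{2.1}$$

where the maximum is over all joint laws with marginals $F_0$. It is attained when the summands are comonotone. For a vector $a$ of length at most $J$, put

$$\nu(a)=\inf\Big\{\Big\|\sum_j\varphi_j^\downarrow\Big\|_2:\ E_0\varphi_j=0,\ E_0(\varphi_jS)=a_j\Big\}.\tag{2.2}$$

Lemma 1 shows that $\nu$ is a norm, and that in Case B the infimum is attained at $\varphi_j=a_jS/I_0$. If in addition $\rho$ is even, then $\nu(a)=I_0^{-1/2}\sum_j|a_j|$.

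Let $\mathcal V$ consist of the functions $x^Tb+g(t)$ with $g$ a cubic spline on $k\asymp m^{1/5}$ equal intervals. Define $\mathcal V'$ likewise with $k'\asymp m^{3/10}$ intervals, where $k'$ is a multiple of $k$. Fix $\eta>0$.

*Step 1.* Minimise (1.2) over $\mathcal V$. This gives the working independence estimator $\tilde\theta$ and residuals $r_{ij}$. With $n=\sum n_i$ and $h=m^{-3/10}$, put
$$\hat B=(2nh)^{-1}\sum_{i,j}\{\psi(r_{ij}+h)-\psi(r_{ij}-h)\}.$$

*Step 2.* Choose weights $a_i=(a_{i1},\dots,a_{in_i})$ to minimise $m^{-1}\sum_i\nu(a_i)^2$, subject to $|a_{ij}|\le m^{1/5}$ and

$$m^{-1}\sum_{i,j}a_{ij}\{x_{ij}^Tb+g(t_{ij})\}=c^Tb\quad\text{for all }x^Tb+g\in\mathcal V'.\tag{2.3}$$

This convex programme does not involve the responses.

*Step 3.* Put $\theta^*=\tilde\theta+m^{-1}\sum_i\hat T_i$, where $\hat T_i=\sum_j\varphi_{ij}(r_{ij})$. In Case B take $\varphi_{ij}=a_{ij}\psi/\hat B$.

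In Case A, list the functions $\tanh\{s(e-\xi)\}$ with $s>0$ and $\xi$ rational, centre them under $F_0$, and discard any that depend linearly on earlier ones. Choose the $\varphi_{ij}$ in the span of the first $K$ so that

$$E_0(\varphi_{ij}S)=a_{ij},\qquad\Big\|\sum_j\varphi_{ij}^\downarrow\Big\|_2^2\le(1+\eta)\nu(a_i)^2.\tag{2.4}$$

A fixed $K$, depending only on $\eta$, $F_0$ and $J$, suffices.

*Step 4.* Write the least squares estimator of $\theta$ over $\mathcal V$ as $m^{-1}\sum\tilde a_{ij}y_{ij}$, and put $\hat W_i=\sum_j\tilde a_{ij}\psi(r_{ij})/\hat B$. Let $\hat\lambda\in[0,1]$ minimise
$$m^{-1}\sum_i\{(1-\lambda)\hat W_i+\lambda\hat T_i\}^2+\eta\lambda^2 .$$
The final estimator is $\hat\theta=(1-\hat\lambda)\tilde\theta+\hat\lambda\theta^*$.

Step 4 is a standard combination of two estimators, and protects against a loss when the dependence is benign. The estimators may be defined arbitrarily on the event, of vanishing probability, that a step is infeasible.

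## 3. ASYMPTOTIC THEORY

Let $D_i=\{n_i,(x_{ij},t_{ij})_{j\le n_i}\}$. We omit $i$ when referring to a generic subject. Let $\mu$ minimise $E\sum_j|x_j-\mu(t_j)|^2$, and put $\delta_j=x_j-\mu(t_j)$.

*Assumption 1.* The $D_i$ are independent with a fixed common law, $1\le n_i\le J$, and the $x_{ij}$ are bounded. The measure $A\mapsto E\sum_j1(t_j\in A)$ has a density bounded away from zero and infinity on $[0,1]$.

*Assumption 2.* The function $\mu$ has a bounded second derivative, and $\Gamma=E\sum_j\delta_j\delta_j^T$ is positive definite.

*Assumption 3.* The function $\psi$ is nondecreasing. For some $C$ and all $F\in\mathcal F$, $|s|\le1$ and $z\in\mathbb R$,
$$|E_F\psi(e+s)-B_Fs|\le Cs^2,\qquad C^{-1}\le B_F\le C,\qquad E_F\psi^4(e)\le C,$$
$$E_F\{\psi(e+s)-\psi(e)\}^2\le C|s|,\qquad|\psi(z+s)-\psi(z)|\le C.$$

Assumption 3 is a uniform version of the score conditions of He et al. (2002). In Case A it does not restrict $F_0$, since a centred $\tanh$ satisfies it. In the three examples of Case B it follows, respectively, from uniform bounds on the fourth moment, the Lipschitz constant of the density, and the contaminating density.

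The model $\mathcal P_m$ consists of all laws of the form (1.1) with independent subjects, $\beta\in\mathbb R^p$ and $|f''|\le C_0$, where $C_0>0$ is fixed. For some $F\in\mathcal F$, every $e_{ij}$ has law $F$ given $D_i$. The joint law of $(e_{i1},\dots,e_{in_i})$ may otherwise depend on $i$ and $D_i$ in any way. The worst-case risk of an estimator sequence $T_m$ is

$$R(T)=\lim_{L\to\infty}\limsup_{m\to\infty}\sup_{P\in\mathcal P_m}E_P\min\{m(T_m-\theta)^2,L\}.$$

For real $a$ let $G(a;u)=\int_0^u(aS)^\downarrow$. This function is concave in $u$ and vanishes at $0$ and $1$. For a vector $d$, let $H_d$ be the least concave majorant of $\max_jG(d_j;\cdot)$. Define

$$\mathcal I(d)=\int_0^1H_d'(u)^2\,du,\qquad I_*=\inf_{b,g}E\,\mathcal I\big[\{x_j^Tb+g(t_j)\}_j\big],\tag{3.1}$$

where the infimum is over $c^Tb=1$ and $g\in L_2[0,1]$.

**Theorem 1.** *Under Assumptions 1 and 2, $0<I_*<\infty$, and $R(T)\ge1/I_*$ for every estimator sequence. The inequality holds with $\liminf$ in place of $\limsup$. It also holds if the supremum is restricted to identically distributed subjects with marginal law $F_0$ and copula densities bounded away from zero and infinity, the bounds being allowed to depend on $P$.*

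Put $a^0_{ij}=c^T\Gamma^{-1}\delta_{ij}$ and $W_i=\sum_ja^0_{ij}\psi(e_{ij})/B_F$. By Lemma 2, the asymptotic variance of $m^{1/2}(\tilde\theta-\theta)$ under $P$ is $v_m(P)=m^{-1}\sum_iE_PW_i^2$.

**Theorem 2.** *Under Assumptions 1–3, in Case A or B, for every $L$,*
$$\limsup_{m\to\infty}\sup_{P\in\mathcal P_m}\Big[E_P\min\{m(\hat\theta-\theta)^2,L\}-\min\Big\{\frac{1+\eta}{I_*},\,v_m(P)\Big\}\Big]\le\eta.$$
*Consequently $\inf_TR(T)=1/I_*$.*

Thus, up to the arbitrary tolerance $\eta$, the estimator $\hat\theta$ is minimax and is nowhere worse than working independence. The next result makes (3.1) explicit.

**Proposition 1.** *Let $d_+=\max(0,\max_jd_j)$ and $d_-=\max(0,-\min_jd_j)$.*

*(a) $\mathcal I(d)$ depends only on $(d_+,d_-)$, and $I_0\max_jd_j^2\le\mathcal I(d)\le I_0(d_+^2+d_-^2)$.*

*(b) For $J\ge2$, the identity $\mathcal I(d)=I_0\max_jd_j^2$ holds for all $d$ if and only if $S(e)$ is symmetrically distributed.*

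*(c) In Case B with the check function at level $\tau<1/2$,*
$$\mathcal I(d)=q(0)^2\Big\{\frac{d_+^2+d_-^2}{\tau}+\frac{(d_+-d_-)^2}{1-2\tau}\Big\}$$
*if $(1-\tau)\min(d_+,d_-)\ge\tau\max(d_+,d_-)$. Otherwise $\mathcal I(d)=q(0)^2\max_jd_j^2/\{\tau(1-\tau)\}$.*

For the mean, the median and Huber's model, the sum $\sum_jd_j^2$ in the classical information is therefore replaced by a maximum. A skewed score allows a second visit to contribute, whatever the dependence.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, in Case A or B, and that $\psi=S$. Then*

$$R(\tilde\theta)=I_0^{-2}E\Big\|\sum_j(a_j^0S)^\downarrow\Big\|_2^2,\qquad1\le\frac{R(\tilde\theta)}{\inf_TR(T)}\le\frac{(1+\sqrt J)^2}{4}.\tag{3.2}$$

*For every $J$ and every such $F_0$, some design attains the upper bound.*

He et al. (2002) also assume that the $\delta_{ij}$ are independent of one another and of the errors. The dependence then drops out of $v_m(P)$, and for $\psi=S$ the worst-case variance equals the classical bound for independent errors. No minimax improvement is possible in that submodel. However, their assumption excludes random covariates that are constant within a subject, such as age or treatment arm, and we do not make it.

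The following result shows that, for the mean and the median, an ordinary random effect is already least favourable.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and that $F_0$ is a centred normal or Laplace law. Then $R(T)\ge1/I_*$ holds within the submodel $e_{ij}=\omega_{ij}u_i+\varepsilon_{ij}$, where the $\omega_{ij}$ are functions of $D_i$ and $u_i,\varepsilon_{i1},\dots,\varepsilon_{in_i}$ are independent given $D_i$.*

## 4. EXAMPLES

We take $\psi=S$ throughout this section.

First let $x_{ij}=x_i$ be independent of $n_i$ and the visit times, and let $S$ be symmetrically distributed. By Proposition 1(b), $1/I_*=c^T\operatorname{var}(x)^{-1}c/I_0$. The ratio in (3.2) is $E(n_i^2)/(En_i)^2$. Working independence is minimax here exactly when the number of visits is constant.

Next let $p=c=1$, let $n_i=J$ with independent uniform times, and let $x_{ij}=\zeta_iw_{ij}$. Here $\zeta_i$ is an independent fair sign, representing treatment, and $w_{ij}$ is a bounded function of $j$ and the times. By Lemma 1, $\mathcal I$ is even and convex, so $g=0$ is optimal in (3.1). If $w_{ij}\ge0$, then for any $F_0$ covered by Theorem 3,

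$$I_*=I_0E\max_jw_j^2,\qquad R(\tilde\theta)=\frac{E(\sum_jw_j)^2}{I_0(E\sum_jw_j^2)^2}.\tag{4.1}$$

For a treatment effect that grows linearly in time, $w_{ij}=t_{ij}$. Then $I_*=I_0J/(J+2)$ is the information in the last visit alone, and the ratio in (3.2) is $(9J+3)/(4J+8)$; see Table 1.

In the designs (4.1), the worst case for $\tilde\theta$ is $e_{i1}=\dots=e_{iJ}$, and the loadings used in Proposition 2 are $w_{ij}/\max_lw_{il}$. Neither involves $\zeta_i$. For normal and Laplace $F_0$, the ratios are therefore unchanged if the errors are required to be independent of treatment.

Finally, a two-period crossover design has $w_i=(1,-1)$. For the $\tau$th quantile with $\tau<1/2$, Proposition 1(c) gives $I_*=2q(0)^2/\tau$. This is $2(1-\tau)$ times the information in a single visit.

*Table 1. Worst-case variance of working independence divided by the minimax variance*

| $J$ | 2 | 5 | 10 | 20 |
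|---|---|---|---|---|
| Treatment effect linear in time | 1.31 | 1.71 | 1.94 | 2.08 |
| Maximum over designs | 1.46 | 2.62 | 4.33 | 7.49 |

## APPENDIX

Write $\mathcal E(G)=\int_0^1G'^2$. Given $d$, put $G_j=G(d_j;\cdot)$ and $H=H_d$. Then $H$ equals $\max_jG_j$ on a closed set and is linear on each complementary interval. Also, at almost every point the derivative of $\max_jG_j$ equals one of the $G_j'$. Jensen's inequality gives

$$\mathcal I(d)\le\mathcal E(\max_jG_j)\le\sum_j\mathcal E(G_j)=I_0|d|^2.\tag{A.1}$$

Suppose that $\phi\in L_2(0,1)$ is nonincreasing, and that $U\ge0$ is absolutely continuous with $U(0)=U(1)=0$ and $U'\in L_2$. Then

$$\int\phi\,U'=\int U\,d(-\phi)\ge0.\tag{A.2}$$

The boundary terms vanish because $U(u)=o(u^{1/2})$ and $\phi(u)=O(u^{-1/2})$ at zero, and similarly at one.

**Lemma 1.** *The function $\nu$ is a norm whose dual norm is $\mathcal I^{1/2}$. If $S(e)$ is symmetrically distributed or takes two values, the infimum in (2.2) is attained at $\varphi_j=a_jS/I_0$.*

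*Proof.* By (2.1), $\|\sum\varphi_j^\downarrow\|_2$ is a seminorm in $(\varphi_j)$. Taking independent errors in (2.1) shows that it is at least $\max_j(E_0\varphi_j^2)^{1/2}$. Hence $\nu$ is a norm, with dual norm
$$\nu^*(d)=\sup_{\varphi}\ \sum_jd_jE_0(\varphi_jS)\Big/\Big\|\sum_j\varphi_j^\downarrow\Big\|_2 .$$
By rearrangement and (A.2),
$$d_jE_0(\varphi_jS)\le\int\varphi_j^\downarrow G_j'\le\int\varphi_j^\downarrow H'.$$
Summing and applying the Cauchy–Schwarz inequality gives $\nu^*(d)\le\|H'\|_2$.

For the converse, the measure $-dH'$ is carried by $\bigcup_j\{H=G_j\}$. Split it into nonnegative measures carried by the separate sets. This gives $H'=\sum_j\phi_j$, where $\phi_j$ is nonincreasing with integral zero and $d\phi_j$ is carried by $\{H=G_j\}$. The increments of $\phi_j$ are dominated by those of $H'$, so $\phi_j\in L_2$. By (A.2), $\int\phi_jG_j'=\int\phi_jH'$.

Couple $e\sim F_0$ with a uniform variable $V_j$ so that $d_jS(e)=G_j'(V_j)$, and put $\varphi_j(e)=E\{\phi_j(V_j)\mid S(e)\}$. Then
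$$\sum_jd_jE_0(\varphi_jS)=\sum_j\int\phi_jG_j'=\|H'\|_2^2.$$
Conditional expectation decreases a variable in the convex order, so $\int_0^u\varphi_j^\downarrow\le\int_0^u\phi_j$. With $\Phi=\sum\varphi_j^\downarrow$, we get $\int_0^u\Phi\le H(u)$. Now (A.2) yields $\|\Phi\|_2^2\le\int\Phi H'$, so $\|\Phi\|_2\le\|H'\|_2$. Thus $\nu^*(d)\ge\|H'\|_2$.

If $S$ takes two values, these $\varphi_j$ are multiples of $S$. If $S$ is symmetric, then $H=\max_j|d_j|\,G(1;\cdot)$, and we may take $\varphi_j=d_jS$ at one maximising index and zero elsewhere. In both cases the norm $a\mapsto\|\sum(a_jS/I_0)^\downarrow\|_2$ has the same dual as $\nu$, and so equals $\nu$. ∎

*Proof of Proposition 1.* For $a\ge0$ we have $G(\pm a;\cdot)=aG(\pm1;\cdot)\ge0$. Only $d_+$ and $d_-$ therefore matter, and (A.1) gives the upper bound in (a). By (A.2),
$$\mathcal E(H)\ge\mathcal E(G_j)+\mathcal E(H-G_j).$$
This gives the lower bound. It also shows that $\mathcal I(1,-1)=I_0$ forces $G(1;\cdot)=H=G(-1;\cdot)$, which is symmetry of $S$. The converse in (b) is immediate.

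In (c), $G(d_+;\cdot)$ and $G(-d_-;\cdot)$ are tent functions with peaks $(1-\tau,q(0)d_+)$ and $(\tau,q(0)d_-)$. Under the stated inequality $H$ is the polygon through both peaks, and otherwise it is the higher tent. Integrating $H'^2$ gives the formulae. ∎

*Proof of Theorem 1.* If $d_j=x_j^Tb+g(t_j)$, then $E|d|^2\ge b^T\Gamma b$. Proposition 1(a) therefore gives $0<I_*<\infty$. Since $\mathcal I^{1/2}$ is a norm, the infimum in (3.1) may be restricted to smooth $g$. Fix such a $g$, and $b$ with $c^Tb=1$. Then $d$ is bounded.

We construct a submodel with $\beta=\theta b$ and $f=\theta g$ for $\theta$ near zero. Given $D$, each $y_j$ must have density exactly $q(y-\theta d_j)$.

Divide the line into intervals $A_1,\dots,A_N$ of $F_0$-probability $1/N$. Put
$$s_l=E_0(S\mid A_l),\qquad p_l(a)=\int_{A_l}q(y-a)\,dy .$$
Then $p_l$ is continuously differentiable, with $p_l(0)=1/N$ and $p_l'(0)=s_l/N$. Moreover, $\epsilon_N=I_0-N^{-1}\sum s_l^2\to0$ as $N\to\infty$.

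Let $w_z=N[H(z/N)-H\{(z-1)/N\}]$ for $z=1,\dots,N$. This sequence is nonincreasing with sum zero, and $N^{-1}\sum w_z^2\le\mathcal I(d)$. A sum of any $z$ of the numbers $d_js_l$ is at most $NG_j(z/N)\le NH(z/N)$. Hence $w$ majorises $d_js$. By the theorem of Hardy, Littlewood & Pólya (1952), $d_js=M_jw$ for a doubly stochastic matrix $M_j$. We take the matrix of least Euclidean norm, which is measurable in $d$.

Fix $0<\alpha<1$. Draw labels $l=(l_j)$ with probabilities

$$\Pi_\theta(l)=\frac{1-\alpha}{N}\sum_{z=1}^N(1+\theta w_z)\prod_jM_j(l_j,z)+\alpha\prod_j\gamma_{j\theta}(l_j),\tag{A.3}$$

where
$$\gamma_{j\theta}(l_j)=\alpha^{-1}\{p_{l_j}(\theta d_j)-(1-\alpha)(1+\theta d_js_{l_j})/N\}.$$
Each $\gamma_{j\theta}$ sums to one. At $\theta=0$ it equals $1/N$ and has derivative $d_js_{l_j}/N$. For small $\theta$, uniformly in $D$, (A.3) is thus a mixture of two probability distributions. Its $j$th marginal is exactly $p_{l_j}(\theta d_j)$.

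Given the labels, draw the $y_j$ independently from $q(y-\theta d_j)$ conditioned on $A_{l_j}$. The joint density is

$$\frac{\Pi_\theta(l)}{\prod_jp_{l_j}(\theta d_j)}\prod_jq(y_j-\theta d_j),\qquad y_j\in A_{l_j}.\tag{A.4}$$

It has the required marginals. The first factor is the copula density. It is bounded away from zero and infinity and has a bounded derivative in $\theta$. The second factor is differentiable in quadratic mean because $I_0<\infty$. Hence the law of $(D,y)$ is differentiable in quadratic mean at zero, with score
$$\dot\ell(l)+\sum_jd_j\{S(y_j)-s_{l_j}\},$$
where $\dot\ell$ is the score of (A.3).

Given $D$ and the labels, the terms of the last sum are independent and centred. Fisher information is convex under mixing and does not increase when the latent variable $z$ is hidden. The information per subject is therefore at most
$$I_1=(1-\alpha)E\mathcal I(d)+(\alpha I_0+\epsilon_N)E|d|^2 .$$

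The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, in such a family with information $I$, the limiting maximum risk for a bowl-shaped loss is at least the expected loss at an $N(0,1/I)$ variable. Applying it to $\min(z^2,L)$ and letting $L\to\infty$ gives the lower bound $1/I_1$. Now let $N\to\infty$ and $\alpha\to0$, and minimise over $b$ and $g$. ∎

*Proof of Proposition 2.* Take $d$ as above, let $j^*$ be the first index maximising $|d_j|$, and put $\omega_j=d_j/d_{j^*}$. If $d=0$, take $\omega=0$. Let $u\sim F_0$, and choose $\varepsilon_j$ so that $\omega_ju+\varepsilon_j\sim F_0$. For normal $F_0$ it is normal. For Laplace $F_0$ it is zero with probability $\omega_j^2$ and has law $F_0$ otherwise, as the characteristic functions show.

When $d\ne0$, the variables $y_j-\omega_jy_{j^*}=\varepsilon_j$ are independent of $y_{j^*}$ given $D$, and their law is free of $\theta$. The experiment thus reduces to a location family with information $I_0E\max_jd_j^2=E\mathcal I(d)$. The proof ends as before. ∎

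We turn to the upper bound. Stochastic orders below hold along any sequence $P_m\in\mathcal P_m$. For arrays $a$ and $v$, write
$$\langle a,v\rangle=E\sum_ja_jv_j,\qquad\langle a,v\rangle_m=m^{-1}\sum_{i,j}a_{ij}v_{ij},$$
with norms $\|\cdot\|$ and $\|\cdot\|_m$.

Assumptions 1 and 2 give $\sup|v|\le Ck^{1/2}\|v\|$ on $\mathcal V$. An orthonormal basis therefore satisfies $\sum_lv_l^2\le Ck$ pointwise, and its empirical Gram matrix differs from the identity by $O_p(km^{-1/2})$ in Frobenius norm. The two norms are thus asymptotically equivalent on $\mathcal V$. For a fixed square integrable array $a=a(D)$, summing variances over the basis gives

$$\sup_{v\in\mathcal V}|\langle a,v\rangle_m-\langle a,v\rangle|/\|v\|_m=O_p\{(k/m)^{1/2}\}.\tag{A.5}$$

The same statements hold for $\mathcal V'$ with $k'$ in place of $k$.

The next lemma follows the approach of He & Shi (1996) and He et al. (2002), without their independence condition on the covariates.

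**Lemma 2.** *Suppose that Assumptions 1–3 hold, and put $\Delta_{ij}=r_{ij}-e_{ij}$.*

*(a) $\max|\Delta_{ij}|=O_p(m^{-3/10})$.*

*(b) Let $\chi$ satisfy Assumption 3 with slope $B$. Let $w_{ij}$ be functions of $D_1,\dots,D_m$ with $\|w\|_m=O_p(1)$ and $\max|w_{ij}|=O_p(m^{1/5})$. For $s\in\{0,\pm h\}$,*
$$\sum_{i,j}w_{ij}\{\chi(r_{ij}+s)-\chi(e_{ij})-B(\Delta_{ij}+s)\}=o_p(m^{1/2}).$$
*Here $\chi(r_{ij}+s)$ may be replaced by any value between its one-sided limits.*

*(c) $\hat B-B_F=o_p(1)$, $\|\tilde a-a^0\|_m=o_p(1)$, and $\tilde\theta-\theta=m^{-1}\sum_iW_i+o_p(m^{-1/2})$.*

*Proof.* We argue conditionally on the design. Let $\varrho=f-f_k$, where $f_k$ is a spline with $\sup|\varrho|=O(k^{-2})=O(m^{-2/5})$. Then $\Delta=\varrho-\tilde v$, where $\tilde v\in\mathcal V$ minimises
$$\Lambda(v)=m^{-1}\sum_{i,j}\{\rho(e_{ij}+\varrho_{ij}-v_{ij})-\rho(e_{ij}+\varrho_{ij})\}.$$

On the sphere $\|v\|_m=Lm^{-2/5}$ we have $\sup|v|\le CLm^{-3/10}$. Since $E\{\rho(e+z)-\rho(e)\}=B_Fz^2/2+O(|z|^3)$, the mean of $\Lambda$ there is at least $C^{-1}L^2m^{-4/5}$ when $L$ and then $m$ are large.

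Each summand is $-v_{ij}\psi(e_{ij})$ plus a function of $v_{ij}$ that vanishes at zero and has a bounded Lipschitz constant on this range. Apply symmetrisation and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) separately for each $j$, so that the summands are independent. This gives
$$E\sup|\Lambda-E\Lambda|\le CLm^{-2/5}(k/m)^{1/2}\le C'Lm^{-4/5}.$$
By convexity, $\|\tilde v\|_m=O_p(m^{-2/5})$, which proves (a).

For (b), we may assume $w_{ij}\ge0$ by splitting $w$ into its positive and negative parts. The arrays in $\varrho+\mathcal V$ that are bounded by $Lm^{-3/10}$ have a $1/m$-net in the maximum norm with at most $\exp(Ck\log m)$ elements. By monotonicity, it suffices to treat the net points $z$ shifted by $\pm2/m$.

For each such array, $\sum w_{ij}\{\chi(e_{ij}+z_{ij})-\chi(e_{ij})\}$ has mean $B\sum w_{ij}z_{ij}+O_p(m^{2/5})$. It is a sum over independent subjects of terms bounded by $O_p(m^{1/5})$, with total variance $O_p(m^{7/10})$. Bernstein's inequality and a union bound make the largest deviation from the mean
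$$O_p\{(m^{7/10}k\log m)^{1/2}+m^{1/5}k\log m\}=o_p(m^{1/2}).$$
With (a), this proves (b).

Taking $w=1$ and $s=\pm h$ gives the consistency of $\hat B$. Next, for $v=x^Tb+g\in\mathcal V$ we have $\langle\tilde a,v\rangle_m=c^Tb=\langle a^0,v\rangle$. The array $\tilde a$ belongs to $\mathcal V$, and $a^0$ is uniformly within $O(k^{-2})$ of $\mathcal V$. By (A.5), $\|\tilde a-a^0\|_m=O_p(m^{-2/5})$. Since $\langle a^0,\varrho\rangle=0$, it follows that $\langle\tilde a,\varrho\rangle_m=o_p(m^{-1/2})$, and hence
$$\langle\tilde a,\Delta\rangle_m=\theta-\tilde\theta+o_p(m^{-1/2}).$$
At a minimum of (1.2), $\sum\tilde a_{ij}\sigma_{ij}=0$ for some subgradients $\sigma_{ij}$ of $\rho$ at $r_{ij}$. Apply (b) with $w=\tilde a$, for which $\max|\tilde a_{ij}|=O_p(k^{1/2})$. A conditional variance bound then allows $\tilde a$ to be replaced by $a^0$, which proves (c). ∎

*Proof of Theorem 2.* We first bound the optimum in Step 2. Give the square integrable arrays $d(D)$ the norm $\{E\mathcal I(d)\}^{1/2}$. By Lemma 1 its dual norm is $\{E\nu(a)^2\}^{1/2}$. On the subspace of arrays $x^Tb+g(t)$, the functional $c^Tb$ has norm $I_*^{-1/2}$. The Hahn–Banach theorem gives an array $a^*$ with
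$$E\nu(a^*)^2=1/I_*,\qquad\langle a^*,x^Tb+g\rangle=c^Tb .$$

Put $a^M=a^*1(|a^*|\le M)$, and choose $\kappa\in\mathcal V'$ so that $a^M+\kappa$ satisfies (2.3). By (A.5),
$$\|\kappa\|_m\le\|a^*-a^M\|+o_p(1),\qquad\sup|\kappa|=O_p(m^{3/20}).$$
Thus $a^M+\kappa$ is feasible with probability tending to one. Letting $M\to\infty$, we see that the chosen weights satisfy

$$m^{-1}\sum_i\nu(a_i)^2\le1/I_*+o_p(1).\tag{A.6}$$

In Case A, the functions listed in Step 3 span a dense subspace of the centred functions in $L_2(F_0)$, because their limits include the centred step functions. The norms obtained by restricting (2.2) to the first $K$ of them therefore decrease to $\nu$. By Dini's theorem the convergence is uniform on the unit sphere, so (2.4) is possible with a fixed $K$. By linear independence, the coefficients of $\varphi_{ij}$ are $O(|a_i|)$. Each listed function $\chi$ satisfies Assumption 3, with slope $E_0\chi'=E_0(\chi S)$.

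Let $T_i=\sum_j\varphi_{ij}(e_{ij})$, with $B_F$ in place of $\hat B$ in Case B. The function $f$ is uniformly within $O(k'^{-2})=o(m^{-1/2})$ of $\mathcal V'$, and $\mathcal V\subset\mathcal V'$. So (2.3) gives $\langle a,\Delta\rangle_m=\theta-\tilde\theta+o_p(m^{-1/2})$. Lemma 2(b) and (c) now yield

$$\theta^*-\theta=m^{-1}\sum_iT_i+o_p(m^{-1/2}).\tag{A.7}$$

Given the design, the $T_i$ are independent and centred, and whatever the dependence within subjects,

$$\operatorname{var}(T_i\mid D_1,\dots,D_m)\le(1+\eta)\nu(a_i)^2.\tag{A.8}$$

In Case A this follows from (2.1) and (2.4). In Case B it holds with $\eta=0$. For even $\rho$, the variance is at most $(\sum_j|a_{ij}|)^2E_F\psi^2/B_F^2\le\nu(a_i)^2$. For a check function, $\psi(e)$ has the same two-point law under every $F\in\mathcal F$, and $B_F\ge I_0$, so (2.1) and Lemma 1 apply.

Finally, let $V(\lambda)$ be the conditional mean of $m^{-1}\sum_i\{(1-\lambda)W_i+\lambda T_i\}^2$ given the design. The criterion in Step 4 equals $V(\lambda)+\eta\lambda^2+o_p(1)$, uniformly on $[0,1]$, for two reasons. Residuals may be replaced by errors, by Lemma 2, monotonicity and the bound $E\{\chi(e+s)-\chi(e-s)\}^2=O(s)$. The fourth moment bound and $|a_{ij}|\le m^{1/5}$ then make the conditional variance of each coefficient of the quadratic $O_p(m^{-3/5})$.

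Let $\lambda_0$ minimise $V(\lambda)+\eta\lambda^2$ on $[0,1]$. It is nonrandom given the design, and strong convexity gives $\hat\lambda-\lambda_0=o_p(1)$. By (A.7) and Lemma 2(c), $m^{1/2}(\hat\theta-\theta)$ differs by $o_p(1)$ from a variable with conditional second moment
$$V(\lambda_0)\le\min\{V(0),V(1)\}+\eta.$$
Here $V(0)=v_m(P)+o_p(1)$, since $V(0)$ averages bounded independent terms. By (A.6) and (A.8), $V(1)\le(1+\eta)/I_*+o_p(1)$. The loss is bounded and Lipschitz, so the stated inequality follows. Letting $\eta\to0$ and using Theorem 1 gives $\inf_TR(T)=1/I_*$. ∎

*Proof of Theorem 3.* Since $\psi=S$, we have $B_{F_0}=I_0$. By (2.1) and the argument for (A.8), $v_m(P)$ is at most the expression for $R(\tilde\theta)$ in (3.2). Equality holds when $F=F_0$ and the $a_{ij}^0S(e_{ij})$ are comonotone within each subject. Lemma 2(c) and the central limit theorem then give the formula for $R(\tilde\theta)$.

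The ratio in (3.2) is at least one by definition, and equals $R(\tilde\theta)I_*$ by Theorem 2. The array $a^0/\|a^0\|^2$ is admissible in (3.1). With $G_j=G(a_j^0;\cdot)$, (A.1) gives

$$R(\tilde\theta)I_*\le\frac{E\mathcal E(\sum_jG_j)\ E\mathcal E(\max_jG_j)}{\{E\sum_j\mathcal E(G_j)\}^2}.\tag{A.9}$$

For $z\in\mathbb R^J$ and any index $l$,
$$J^{-1/2}\Big(\sum_jz_j\Big)^2+J^{1/2}z_l^2\le(1+J^{1/2})\sum_jz_j^2 .$$
Indeed, the left side is $J^{1/2}\{(u^Tz)^2+(v^Tz)^2\}$ for unit vectors with $u^Tv=J^{-1/2}$, and the largest eigenvalue of $uu^T+vv^T$ is $1+u^Tv$. This inequality also gives the classical bound $\|z\|_1\|z\|_\infty\le(1+\sqrt J)\|z\|_2^2/2$.

Apply it at almost every point of $(0,1)$ with $z_j=G_j'$, padding with zeros if necessary, and with $l$ an index at which $\max_jG_j$ is attained. Integrating and taking expectations,
$$J^{-1/2}E\mathcal E\Big(\sum_jG_j\Big)+J^{1/2}E\mathcal E(\max_jG_j)\le(1+J^{1/2})E\sum_j\mathcal E(G_j).$$
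By the arithmetic–geometric mean inequality, the right side of (A.9) is at most $(1+\sqrt J)^2/4$.

For equality, take $w=(1+\sqrt J,1,\dots,1)$ in (4.1). Then $\sum w_j=J+\sqrt J$ and $\sum w_j^2=2(J+\sqrt J)$. Hence $R(\tilde\theta)=1/(4I_0)$ and $I_*=I_0(1+\sqrt J)^2$. ∎
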